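# A Max-Flow Min-Cut Theorem for Approximate Linear Collectives on Topologies with No Rooted $K_{2,3}$ Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear collective asks each worker in a network for prescribed linear combinations of the workers' vectors. All-Reduce, All-to-All and Scan are examples. Munim and Ramamoorthy showed that All-Reduce on a ring reaches its cut-set bound once an arbitrarily small error is tolerated. We determine all topologies on which this happens for *every* collective. As in their work, protocols are linear over the reals, communication is counted in real numbers, and coefficients may grow as the error vanishes.

We prove that the cut-set bound is achievable for all directed link capacities and all linear collectives if and only if the topology has no $K_{2,3}$ minor whose three degree-two branch sets contain workers. This covers rings, outerplanar networks, and planar networks with all workers on one face. The gain over exact protocols is unbounded: on a one-way ring of $N$ workers, shifting data against the direction of the links has rate $1$ instead of $N-1$. On arbitrary topologies, All-Reduce still meets its cut-set bound, and the optimal rate of any collective depends on the network only through its cut values.

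## I. Introduction

Distributed training moves data through a small set of collective operations. Gradients are summed by All-Reduce, tokens are dispatched by All-to-All, and activations are shifted between neighboring workers. Each is a linear map whose inputs and outputs are spread over the workers.

**Background and Motivation:** The standard Ring All-Reduce [2] has normalized rate $2(N-1)/N$. The CERAR protocol of [1] approaches rate $1$, which is the cut-set bound, with arbitrarily small error. This suggests a general question. When is the cut-set bound the only obstacle to approximate linear computation over a network?

**Problem Formulation:** A *topology* $(H,T)$ is a simple undirected graph $H$ on a node set $V$, with a set of workers $T=\{W_0,\dots,W_{N-1}\}\subseteq V$. The other nodes are relays, which may also form linear combinations. A *network* $G$ on $H$ has $c_{uv}\ge0$ unit links from $u$ to $v$ for each ordered pair of adjacent nodes. We do not assume $c_{uv}=c_{vu}$. Let $c(A)$ be the number of links leaving $A\subseteq V$.

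A *collective* is a real matrix $Y$ in which each column (input) and each row (output) is assigned to a worker. For All-Reduce, $Y$ is the $N\times N$ all-ones matrix. In All-to-All, each worker has a separate input to deliver to each other worker. Write $Y[A',A]$ for the submatrix with rows at $A'$ and columns at $A$, and put
$$r_Y(A)=\operatorname{rank}Y[V\setminus A,\,A].$$
Each input is a vector of length $d$, so the target map is $Y\otimes I_d$.

In each round of a *protocol*, every link carries one real number. It is a fixed linear combination of the sender's input coordinates and the numbers the sender received in earlier rounds. Outputs are formed in the same way at the end.

The pair $(L,d)$ is *feasible* if, for every $\epsilon>0$, some $L$-round protocol computes a matrix $Z$ with $\|Z-Y\otimes I_d\|_2\le\epsilon$. The optimal normalized rate and the cut-set bound are
$$\mathcal R(G,Y)=\inf_{(L,d)\text{ feasible}}\frac Ld,\qquad \mathcal R_{\rm cut}(G,Y)=\max_{A\subseteq V}\frac{r_Y(A)}{c(A)},$$
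where $0/0=0$ and $r/0=\infty$ for $r>0$. Smaller rates are better.

A *rooted $K_{2,3}$ minor* of $(H,T)$ consists of five disjoint connected node sets $P^+,P^-,Q_1,Q_2,Q_3$ such that each $Q_i$ contains a worker and is adjacent to both $P^+$ and $P^-$.

**Related Work:** For exact communication, coding attains the cut-set bound for multicast [5]. It fails to do so for sums with several receivers [6], and even for independent messages on a directed cycle [7]. Rates of particular exact collectives are studied in [3], [4].

The closest classical result is the Okamura–Seymour theorem [8]: cuts determine fractional routing in an *undirected* planar network with its terminals on one face. Naves and Shepherd [9] characterized the topologies with that routing property by excluding $K_{2,3}$ minors with terminals in all five branch sets. Our links are directed and our demands are arbitrary linear maps, so routing does not suffice.

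Gains from vanishing error go back to border rank [10]. They also appear in coded matrix multiplication [11], and approximate real network codes were studied in [12]. The relation between cut ranks and local representations of a matrix is studied in [13], with the cycle as a case study.

Our proofs combine the transfer matrices of [5] and the clustered Vandermonde nodes of [1] with known theorems on positroid varieties [14]–[17] and on four subspaces [18], [19]. The four subspace problem is applied to a different computation problem in [20].

**Main Contributions:** (i) We show that $\mathcal R=\mathcal R_{\rm cut}$ for all networks and collectives on a topology exactly when it has no rooted $K_{2,3}$ minor. (ii) We obtain the optimal approximate linear rate of every collective on the ring. (iii) On all topologies, we show that All-Reduce has $\mathcal R=\mathcal R_{\rm cut}$, and that networks with equal cut values have equal rates. These results count real numbers. We claim no saving in bits.

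## II. Approximate Collectives via Static Codes

**Theorem 1.** Let $(H,T)$ be a topology.

(i) If it has no rooted $K_{2,3}$ minor, then $\mathcal R(G,Y)=\mathcal R_{\rm cut}(G,Y)$ for every network $G$ on $H$ and every collective $Y$. When this value is finite, $\mathcal R_{\rm cut}\,d+O(1)$ rounds suffice, with a constant independent of $d$ and $\epsilon$.

(ii) If it has such a minor, there is a network on $H$ in which All-to-All among some three workers has $\mathcal R_{\rm cut}=2/3$ and $\mathcal R\ge1$.

### A. Illustrative Example: Reversing a Ring

Take the ring with one link $W_i\to W_{i+1}$ for each $i$ modulo $N$. Worker $W_i$ holds $x_i$ and wants $x_{i+1}$. Forwarding takes $N-1$ hops.

Ignore delay for the moment. Let $W_i$ receive $\mu_{i-1}$, and let it both send and output
$$\mu_i=(\mu_{i-1}-x_i)/\epsilon .$$
For $0<\epsilon<1$ these equations have the unique solution
$$\mu_i=\frac{x_{i+1}+\epsilon x_{i+2}+\dots+\epsilon^{N-1}x_{i+N}}{1-\epsilon^N}=x_{i+1}+O(\epsilon).$$
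Each link carries one number, but the equations are circular. We first show that approximation removes such circularity at no cost in rate. We then determine what circular systems can compute.

### B. From Static Codes to Protocols

From now on matrices may be complex, and their rows and columns may be assigned to any nodes. A matrix is *local* if its entries vanish whenever the row and column are at different nodes.

A *wiring* of $Z$ is the map $x\mapsto y$ defined by
$$\xi=Bx+F\eta,\qquad \eta=Z\xi,\qquad y=Dx+C\eta,$$
where $B,C,D,F$ are local and $I-FZ$ is invertible.

Let $G$ have $m$ links. Let $E_G$ be the $m\times m$ identity matrix, with column $e$ at the tail of link $e$ and row $e$ at its head. A *static code* on $G$ is a wiring of $E_G$, that is, a matrix
$$D+C(I-F)^{-1}B. \tag{1}$$
Let $\mathcal X(G)$ be the set of limits of static codes.

Fix the numbers of inputs and outputs at each node. The static codes are then the image of a Zariski-open subset of a complex vector space under a regular map. By Chevalley's theorem their Euclidean and Zariski closures agree. Hence the corresponding part of $\mathcal X(G)$ is an **irreducible algebraic variety**.

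Write $G_1+G_2$ for the network with the links of both, and $pG$ for $p$ copies of each link. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) If $Z_i\in\mathcal X(G_i)$ for $i=1,2$, then $Z_1\oplus Z_2\in\mathcal X(G_1+G_2)$.

(b) Every wiring of a member of $\mathcal X(G)$ lies in $\mathcal X(G)$.

(c) If $E_{G'}\in\mathcal X(G)$, then $\mathcal X(G')\subseteq\mathcal X(G)$.

**Lemma 2 (Removing circularity).** Let $Y$ be a collective with $Y\otimes I_q\in\mathcal X(pG)$. Then for every $d$, some $L\le(p/q)d+O(1)$ makes $(L,d)$ feasible. Moreover,
$$\mathcal R(G,Y)=\inf\{p/q:\ Y\otimes I_q\in\mathcal X(pG)\}. \tag{2}$$

*Proof.* One round on $pG$ takes $p$ rounds on $G$, and vectors can be padded with zeros. So it suffices to treat $p=q=1$.

Choose a static code (1) close to $Y$. For an $n\times n$ matrix $M$, put
$$Z(M)=D\otimes I+(C\otimes I)(I-F\otimes M)^{-1}(B\otimes I).$$
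Let $S$ be the lower shift matrix. The recursion $\mu_t=F\mu_{t-1}+Bx_t$ with $\mu_0=0$ computes $Z(S)$ in $n$ rounds of complex symbols.

Choose distinct $z_1,\dots,z_n$ near $1$, and let $\tilde S$ be the companion matrix of $\prod_j(z-z_j)$. It differs from $S$ only in its last column. Therefore
$$Z(\tilde S)-Z(S)=(C\otimes I)(I-F\otimes\tilde S)^{-1}\big(F\otimes(\tilde S-S)\big)(I-F\otimes S)^{-1}(B\otimes I)$$
has rank at most $m$.

The matrix $(I-F\otimes M)^{-1}$ is a polynomial in $F\otimes M$. So the block of this difference from worker $u$ to worker $v\ne u$ vanishes unless $G$ has a directed path from $u$ to $v$. If it has one, the block can be computed by sending at most $m$ numbers along that path. Thus $Z(\tilde S)$ is computable exactly in $n+L_0$ complex rounds, where $L_0=N^2(m+|V|)$.

Now $\tilde S=\Phi^{-1}\operatorname{diag}(z_j)\,\Phi$ for a Vandermonde matrix $\Phi$. Each worker applies $\Phi^{-1}$ to its inputs and $\Phi$ to its outputs. The protocol then computes
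$$\bigoplus_{j=1}^n\big(D+C(I-z_jF)^{-1}B\big),$$
which can be made arbitrarily close to $Y\otimes I_n$. Since $Y$ is real, identifying $\mathbb C$ with $\mathbb R^2$ shows that $(2n+2L_0,\,2n)$ is feasible.

Conversely, an $L$-round protocol is a static code on $LG$ with nilpotent $F$. This gives (2). ∎

We say that $Y$ satisfies the *cut condition* on $G$ if $r_Y(A)\le c(A)$ for all $A$. The task is now to show that this condition implies $Y\in\mathcal X(G)$.

### C. Planar Networks

Let $H^+$ be $H$ with one new vertex, the *apex*, joined to every worker.

**Proposition 1.** If $H^+$ is planar and $Y$ satisfies the cut condition on a network $G$ on $H$, then $Y\in\mathcal X(G)$.

We first state the two known results that we need. Let $\Gamma$ be a directed graph drawn without crossings in a disk, with boundary vertices $1,\dots,n$ in cyclic order, each of degree one. Call $\Gamma$ *perfect* if each internal vertex has exactly one incoming edge or exactly one outgoing edge. Let $\mathcal I$ be the set of boundary sources.

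For edge weights $w$, let $\mathbf M(w)$ be the $|\mathcal I|\times n$ matrix that is the identity on the columns $\mathcal I$ and has other entries
$$\mathbf M(w)_{ij}=(-1)^{s(i,j)}\sum_{\gamma:\,i\to j}(-1)^{\operatorname{wind}(\gamma)}w^\gamma. \tag{3}$$
The sum is over directed walks, and $w^\gamma$ is the product of the weights along $\gamma$. The number $s(i,j)$ counts the sources strictly between $i$ and $j$. The winding index $\operatorname{wind}(\gamma)$ has the parity of the number of cycles removed when $\gamma$ is loop-erased.

**Fact 1** (Postnikov [14]; see [15, Remark 2.3, Lemma 2.4, Proposition 2.8]). If $\Gamma$ is perfect, the series (3) are rational functions defined for all positive $w$. The row spaces of the matrices $\mathbf M(w)$, $w>0$, fill a whole *positroid cell*. This is a set of subspaces on which specified maximal minors are positive and the others vanish.

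**Fact 2** (Knutson, Lam and Speyer [16, Theorems 5.9 and 5.15]; see also [17]). Let $\rho(J)$ be the rank of the columns $J$ on a positroid cell. The Zariski closure of the cell in the complex Grassmannian consists of all subspaces whose columns $J$ have rank at most $\rho(J)$ for every cyclic interval $J$.

*Proof of Proposition 1.* Assume $Y$ has at least one row and one column.

*Step 1: A perfect graph.* Draw $H^+$ on the sphere and remove a small neighborhood of the apex. This leaves a disk. Replace the edges of $H$ by the links of $G$. Replace each edge toward the apex by parallel *legs*: an inward leg for each input of that worker, and an outward leg for each output. The inputs are then indexed by $\mathcal I$.

Replace each node by a small disk. Inside it, each incoming link or leg ends at its own *splitter*, and each outgoing one starts at its own *merger*. Draw an arc from every splitter to every merger, in general position.

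Where two arcs cross, cut out the crossing and insert a small square with corners $a,b,a',b'$ in cyclic order. The first arc enters at $a$ and leaves at $a'$, and the second enters at $b$ and leaves at $b'$. Direct the sides as
$$a\to b,\qquad b\to a',\qquad a'\to b',\qquad a\to b'.$$
The resulting graph $\Gamma$ is planar and perfect.

A unit of flow on just one of the two arcs can still pass, along $aba'$ or $ba'b'$. Units on both arcs can pass along $ab'$ and $ba'$. So edge-disjoint paths between legs of $G$ give a $0$–$1$ flow in $\Gamma$, and hence edge-disjoint paths in $\Gamma$ between the same two sets of legs. These paths are vertex-disjoint because $\Gamma$ is perfect.

*Step 2: Boundary measurements are static codes.* Let $Y(w)$ be the transpose of the non-identity part of $\mathbf M(w)$. Appendix B shows that the signs in (3) can be produced by local complex factors, so that $Y(w)$ is a static code on $G$ for all small positive $w$.

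*Step 3: Ranks.* Fix a cyclic interval $J$. Let $f(J)$ be the maximum number of edge-disjoint paths in $G$ from the input legs $\mathcal I\setminus J$ to the output legs $J\setminus\mathcal I$, where legs count as unit edges. Let $Y_J$ be the submatrix of $Y$ on these inputs and outputs.

By Menger's theorem there is a node set $A$ with $f(J)=c(A)+k_1+k_2$. Here $k_1$ counts the inputs of $Y_J$ outside $A$, and $k_2$ counts its outputs in $A$. Deleting these columns and rows from $Y_J$ leaves a submatrix of $Y[V\setminus A,A]$. The cut condition therefore gives
$$\operatorname{rank}Y_J\le r_Y(A)+k_1+k_2\le f(J). \tag{4}$$

Next, put small nonzero weights on the $f(J)$ disjoint paths in $\Gamma$ from Step 1, and zero weights elsewhere. Then $Y(w)_J$ has a nonzero minor of order $f(J)$. This minor is a nonzero rational function of $w$, so it is nonzero at some positive $w$. Hence the cell of Fact 1 has
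$$\rho(J)\ge|J\cap\mathcal I|+f(J). \tag{5}$$

*Step 4: Closure.* Form the matrix with the identity on the columns $\mathcal I$ and $Y^{\mathsf T}$ on the others. Its columns $J$ have rank $|J\cap\mathcal I|+\operatorname{rank}Y_J$, which is at most $\rho(J)$ by (4) and (5). By Facts 1 and 2, $Y$ lies in the Zariski closure of $\{Y(w):w>0\}$.

A polynomial that vanishes on $\mathcal X(G)$ vanishes on $Y(w)$ for small positive $w$, by Step 2. By rationality it does so for all positive $w$, and therefore it vanishes at $Y$. Since $\mathcal X(G)$ is a variety, $Y\in\mathcal X(G)$. ∎

### D. A Subspace Cut-Set Bound

A cut labels each node with $0$ or $1$. More generally, label each node $v$ with a subspace $U_v$ of a finite-dimensional space $\Omega$. Define
$$\delta(U_u,U_v)=\dim U_u-\dim(U_u\cap U_v),\qquad c(U)=\sum_{u,v}c_{uv}\,\delta(U_u,U_v).$$
Let $Z_U$ be the following linear map: apply $Z$ to $\Omega$-valued inputs, with the inputs at $v$ restricted to $U_v$ and the outputs at $v$ read modulo $U_v$.

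**Lemma 3.** For every real labeling $U$ and every feasible $(L,d)$, we have $L\,c(U)\ge d\operatorname{rank}Y_U$. In particular, $\mathcal R\ge\mathcal R_{\rm cut}$.

*Proof.* Run an $L$-round protocol with matrix $Z$ on inputs from the domain of $Z_U$. Go through the transmissions in time order. Maintain a subspace of inputs on which everything received so far by each node $v$ lies in $U_v$.

On this subspace, the next symbol sent from $u$ to $v$ lies in $U_u$. Forcing it into $U_v$ takes at most $\delta(U_u,U_v)$ linear conditions. The final subspace lies in $\ker Z_U$, so $\operatorname{rank}Z_U\le L\,c(U)$.

Give $\Omega$ an inner product and identify $\Omega/U_v$ with $U_v^\perp$. The linear map $Z\mapsto Z_U$ does not increase the spectral norm. So if $\epsilon$ is below the least positive singular value of $Y_U$, then $\operatorname{rank}Z_U\ge d\operatorname{rank}Y_U$.

For the last claim, take $\Omega=\mathbb R$, with $U_v=\mathbb R$ on $A$ and $U_v=0$ elsewhere. ∎

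The threshold on $\epsilon$ does not depend on $d$. Our lower bounds therefore hold already at a fixed small error. Related arguments with test vectors at the nodes appear in [22]. The example below is a wired analogue of the three-user Y-channel, whose cut-set bound is known to be loose [21].

*Proof of Theorem 1(ii).* Take a rooted minor, and let $Y$ be All-to-All among one worker from each $Q_i$. Inside each of the five sets, give every edge capacity $3$ in both directions. For each $i$, choose one edge from $Q_i$ to $P^+$ and one to $P^-$, with capacities
$$Q_i\to P^+:\ 3,\qquad P^+\to Q_i:\ 1,\qquad P^-\to Q_i:\ 3,\qquad Q_i\to P^-:\ 1.$$
All other capacities are zero.

We have $r_Y(A)=2$ if $A$ separates the three workers, and $r_Y(A)=0$ otherwise. Suppose $A$ separates them and no edge of capacity $3$ leaves $A$. Then each of the five sets lies inside or outside $A$, with $P^+$ inside and $P^-$ outside. Each $Q_i$ contributes exactly one link, so $c(A)=3$. Such cuts exist, and hence $\mathcal R_{\rm cut}=2/3$.

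Now label $P^+$ with $\mathbb R^2$, label $P^-$ and the unused nodes with $0$, and label the $Q_i$ with three distinct lines. Only the six edges of capacity $1$ contribute, so $c(U)=6$. Each of the six messages maps one line isomorphically onto the quotient by another, so $\operatorname{rank}Y_U=6$. Lemma 3 gives $\mathcal R\ge1$. ∎

### E. Completing the Classification

One more basic case is needed. For $H=K_4$ with four workers, $H^+=K_5$ is not planar, yet there is no rooted $K_{2,3}$ minor.

**Proposition 2.** If $|V|=4$ and $Y$ satisfies the cut condition on $G$, then $Y\in\mathcal X(G)$.

**Lemma 4.** If $H^+$ is 3-connected, nonplanar and different from $K_5$, then $(H,T)$ has a rooted $K_{2,3}$ minor.

These are proved in Appendices C and D. Appendix E combines them with Proposition 1, by splitting $H$ at separators of at most two nodes, to obtain the following.

**Proposition 3.** If $(H,T)$ has no rooted $K_{2,3}$ minor and $Y$ satisfies the cut condition on a network $G$ on $H$, then $Y\in\mathcal X(G)$.

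*Proof of Theorem 1(i).* Lemma 3 gives $\mathcal R\ge\mathcal R_{\rm cut}$. If $\mathcal R_{\rm cut}=p/q$ is finite, then $Y\otimes I_q$ satisfies the cut condition on $pG$. Apply Proposition 3 and Lemma 2. ∎

**Remark 1 (Numerical cost).** At rates below the exact linear rate, the coefficients must diverge as $\epsilon\to0$. Otherwise a subsequence of protocols would converge to an exact one. For a fixed feasible $(L,d)$, the infimum of the largest coefficient magnitude is a semialgebraic function of $\epsilon$, so it is $O(\epsilon^{-s})$ for some $s$. Repeating the protocol keeps this bound for longer vectors. We do not bound $s$.

## III. Consequences

**Rings:** The topology of [1] is now settled for every collective.

**Corollary 1.** On the one-way ring with unit links, $\mathcal R(G,Y)$ is the maximum of $r_Y(A)$ over sets $A$ of consecutive workers.

*Proof.* A cycle has no $K_{2,3}$ minor. A proper subset $A$ made of $k$ maximal arcs $A_1,\dots,A_k$ has $c(A)=k$ and $r_Y(A)\le\sum_i r_Y(A_i)$. ∎

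For $N\ge3$ this gives the following rates.

| Collective | Exact linear rate | Approximate linear rate |
|---|---|---|
| Reverse shift | $N-1$ | $1$ |
| A separate message to each neighbor | $N$ | $2$ |
| All-to-All | $N(N-1)/2$ | $\lfloor N^2/4\rfloor$ |

The exact rates are attained by forwarding, and their optimality follows as in [7]. Set to zero all messages from $W_i$ to $W_j$ with $i<j$. The numbers on the link into $W_0$ then determine all that $W_0$ decodes and sends, hence all that $W_1$ decodes and sends, and so on. So $L/d$ is at least the number of messages with $i>j$.

**Arbitrary Networks:** Two statements need no restriction on the topology.

**Theorem 2.** (i) All-Reduce has $\mathcal R=\mathcal R_{\rm cut}$ on every network. (ii) If two networks $G,G'$ on $V$ have the same value $c(A)$ for every $A$, then $\mathcal R(G,Y)=\mathcal R(G',Y)$ for every collective $Y$.

*Proof.* (i) Assume $N\ge2$. Then $\mathcal R_{\rm cut}=1/\lambda$, where $\lambda$ is the least value of a cut separating two workers, and we may assume $\lambda\ge1$. Give each worker $W_i$ a port $i$ with $\lambda$ inputs and $\lambda$ outputs. Give $W_0$ a second such port $h$.

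By routing, each block $Z_{hi}$ and each block $Z_{jh}$ is invertible for some static code. By irreducibility, one static code $Z$ makes all of them invertible. For small $\epsilon>0$, wire it by
$$\xi_i=\epsilon Z_{hi}^{-1}x_i,\qquad \xi_h=(Z_{hh}+\epsilon I)^{-1}\eta_h,\qquad y_j=Z_{jh}^{-1}\eta_j.$$
Since $\eta_h=Z_{hh}\xi_h+\epsilon\sum_ix_i$, the unique solution has $\xi_h=\sum_ix_i$. Hence $y_j=\sum_ix_i+O(\epsilon)$. Lemmas 1–3 finish the proof.

(ii) Cut values determine the out-degrees, and also $c_{uv}+c_{vu}=c(\{u\})+c(\{v\})-c(\{u,v\})$. So $G'$ arises from $G$ by reversing a set of links that is balanced at every node. This set is a link-disjoint union of directed cycles.

The example of Section II-A reverses each cycle, so $E_{G'}\in\mathcal X(G)$. By Lemma 1 and symmetry, $\mathcal X(pG)=\mathcal X(pG')$ for all $p$. Now use (2). ∎

Part (ii) parallels the invariance of boundary measurements under reorientation of a planar graph [14, Theorem 10.1].

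## IV. Conclusions and Future Work

For real linear protocols with vanishing error, a single rooted minor decides whether cuts govern all collectives on a topology. The rate-one Ring All-Reduce of [1] is one instance of this theorem. Three questions remain open here: the least precision needed for a given collective, an efficient construction of the codes, and whether the bound of Lemma 3 is tight on every network.

## Appendix

### A. Proof of Lemma 1

Part (a) is immediate, and (c) follows from (b) by taking limits.

For (b), by continuity we may assume that $Z=D_0+C_0(I-F_0)^{-1}B_0$ is a static code. After multiplying $F$ by a scalar arbitrarily close to $1$, we may also assume that $I-FD_0$ is invertible. With $\mu$ denoting the link symbols, the wiring reads
$$\mu=F_0\mu+B_0\xi,\qquad \xi=Bx+F(D_0\xi+C_0\mu).$$
The second equation expresses $\xi$ locally in terms of $x$ and $\mu$. Substituting gives local equations for $\mu$ and $y$. They have a unique solution because $I-F_0$ and $I-FZ$ are invertible. So the wiring is a static code. ∎

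### B. Realizing the Signs in (3)

We use half-angle phases, as in [23]. Draw $\Gamma$ with polygonal edges that meet the boundary circle radially. Let boundary vertex $j$ have polar angle $\varphi_j\in[0,2\pi)$, monotone in $j$. Let $\theta(\gamma)$ be the sum of the signed turning angles along a walk $\gamma$, each taken in $(-\pi,\pi)$.

Suppose $\gamma$ first closes a cycle at a vertex $v$. Since $\Gamma$ is perfect, the two passages through $v$ share their incoming edge or their outgoing edge. So the turns of $\gamma$ are exactly those of the cycle together with those of the shortened walk. A simple cycle turns by $\pm2\pi$, so erasing it changes the sign of $e^{\mathrm i\theta/2}$.

A self-avoiding path from $i$ to $j$ turns by $\varphi_j-\varphi_i-\pi$ if $\varphi_j>\varphi_i$, and by $\varphi_j-\varphi_i+\pi$ otherwise. Hence every walk from $i$ to $j$ satisfies
$$e^{\mathrm i\theta(\gamma)/2}=\alpha_i\beta_j\operatorname{sgn}(j-i)\,(-1)^{\operatorname{wind}(\gamma)},$$
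for fixed nonzero constants $\alpha_i,\beta_j$.

Let $\sigma(j)$ count the sources with index below $j$. For a source $i$ and a sink $j$,
$$(-1)^{s(i,j)}=-(-1)^{\sigma(i)+\sigma(j)}\operatorname{sgn}(j-i).$$
So, up to nonzero scalings of rows and columns, which are local operations,
$$Y(w)_{ji}=\sum_{\gamma:\,i\to j}e^{\mathrm i\theta(\gamma)/2}w^\gamma. \tag{6}$$

Mark a point on a straight part of each link of $G$, and cut every walk at these points. Each piece passes through the disk of a single node, and the summand in (6) is multiplicative over the pieces. Summing over the pieces with given ends defines local matrices:

- $B$, for pieces from an input to a link;
- $F$, for pieces from a link to a link;
- $C$, for pieces from a link to an output;
- $D$, for pieces from an input to an output.

For small $w$ all sums converge absolutely and $\|F\|_2<1$. Thus (6) equals $D+\sum_{k\ge0}CF^kB$, which is a static code. ∎

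### C. Proof of Proposition 2

We use two known results on complex representations of the star with four leaves, the tame quiver $\tilde D_4$.

**Fact 3** (Bongartz [18]). Let $\mathsf M,\mathsf M'$ be representations of a tame quiver with the same dimension vector. If $\dim\operatorname{Hom}(\mathsf P,\mathsf M)\le\dim\operatorname{Hom}(\mathsf P,\mathsf M')$ for all $\mathsf P$, then $\mathsf M'$ is a limit of representations isomorphic to $\mathsf M$.

**Fact 4** (see [19]). Every indecomposable representation is preprojective, regular or preinjective. There are no nonzero maps from a regular one to a preprojective one, or from a preinjective one to a regular one. An indecomposable regular representation receives nonzero maps from only one simple regular representation, up to isomorphism.

With arrows pointing to the center, let $\mathsf S_{uv}$ have $\mathbb C$ at the center and at leaves $u,v$, joined by identity maps, and $0$ at the other leaves. These six representations are simple regular and pairwise non-isomorphic.

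*Step 1: The cut condition implies $\operatorname{rank}Y_U\le c(U)$ for every complex labeling $U$.*

Both sides are additive over direct sums of labelings. So assume that $(\Omega;U_1,\dots,U_4)$ is an indecomposable representation. We have $\operatorname{Hom}(\mathsf S_{uv},U)\cong U_u\cap U_v$. Also, $\operatorname{Hom}(U,\mathsf S_{uv})$ is the annihilator of the sum of the other two subspaces. By Fact 4, one of the following two cases holds.

*Case 1: At most one pair, say $U_1,U_2$, has nonzero intersection.* Put $U_0=U_1\cap U_2$. Write $U_v=U_0\oplus U_v'$ for $v=1,2$, and $U_v'=U_v$ for $v=3,4$.

If a vector $\omega$ lies in $U_v$ for all $v\in A$, then $Y_U$ has rank at most $r_Y(A)$ on the inputs at $A$ that are multiples of $\omega$. Choosing bases of $U_0$ and of the $U_v'$ gives
$$\operatorname{rank}Y_U\le c(\{1,2\})\dim U_0+\sum_vc(\{v\})\dim U_v'.$$
The coefficient of $c_{uv}$ on the right is $\dim U_u'$ if $\{u,v\}=\{1,2\}$, and $\dim U_u$ otherwise. In both cases it equals $\delta(U_u,U_v)$.

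*Case 2: $U_u+U_v=\Omega$ for all $u\ne v$.* Then $\delta(U_u,U_v)=\operatorname{codim}U_v$. The outputs of $Y_U$ at $v$ lie in $\operatorname{im}Y[v,V\setminus v]\otimes(\Omega/U_v)$. Hence
$$\operatorname{rank}Y_U\le\sum_vc(V\setminus v)\operatorname{codim}U_v=c(U).$$

*Step 2: Degeneration.* Now direct the arrows away from the center. To a matrix $Z$ associate the representation $\mathsf M_Z$ whose center is the input space and whose map to leaf $v$ is $x\mapsto(x_v,(Zx)_v)$.

Let $\mathsf P$ be any representation, with maps $\pi_v:P_0\to P_v$. Put $\Omega=P_0^*$, and let $U_v$ be the annihilator of $\ker\pi_v$. A linear map from $P_0$ to the input space is an $\Omega$-valued input $x$. It extends to a morphism $\mathsf P\to\mathsf M_Z$ exactly when all entries of $x_v$ and $(Zx)_v$ lie in $U_v$ for each $v$, that is, when $x\in\ker Z_U$. The extensions are parametrized by maps on the cokernels of the $\pi_v$. Therefore
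$$\dim\operatorname{Hom}(\mathsf P,\mathsf M_Z)=\kappa-\operatorname{rank}Z_U,$$
where $\kappa$ depends only on $\mathsf P$ and the numbers of inputs and outputs at each node.

Pad with zero matrices so that $Y'=Y\oplus0$ and $E'=0\oplus E_G$ have the same inputs and outputs. Then $E'\in\mathcal X(G)$ and $\operatorname{rank}E'_U=c(U)$. By Step 1 and Fact 3, $\mathsf M_{Y'}$ is a limit of representations isomorphic to $\mathsf M_{E'}$.

*Step 3: Wiring.* Write out the changes of basis at the center and at the leaves. We obtain invertible matrices $h_k$ and local matrices $a_k,b_k,a'_k,b'_k$ with
$$(a_k+b_kE')h_k\to I,\qquad (a'_k+b'_kE')h_k\to Y'.$$
Thus $(a'_k+b'_kE')(a_k+b_kE')^{-1}\to Y'$. After a small enough local perturbation, each $a_k$ is invertible. The $k$-th matrix is then the wiring
$$\xi=a_k^{-1}(x-b_k\eta),\qquad\eta=E'\xi,\qquad y=a'_k\xi+b'_k\eta.$$
By Lemma 1(b), $Y'\in\mathcal X(G)$, and so $Y\in\mathcal X(G)$. ∎

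### D. Proof of Lemma 4

This is a standard kind of fan argument. Let $z$ be the apex. A 3-connected nonplanar graph other than $K_5$ contains a subdivision $\Sigma$ of $K_{3,3}$ [24]. Call its branch vertices $a_1,a_2,a_3$ and $b_1,b_2,b_3$, and call its nine paths *segments*.

It suffices to find such a subdivision with $z$ as a branch vertex, possibly after contracting edges not incident with $z$. Deleting $z$ then leaves a $K_{2,3}$ minor whose three degree-two branch sets contain neighbors of $z$, and these are workers. So assume that $z$ is not a branch vertex of $\Sigma$.

*Case 1: $z$ lies inside a segment, say $a_1b_1$.* Remove the interior of this segment to obtain $\Sigma'$. The removed segment gives two paths from $z$ to $\Sigma'$. By 3-connectivity, one augmenting step in Menger's theorem gives three paths from $z$ to $\Sigma'$, two of which end at $a_1$ and $b_1$. They are disjoint except at $z$ and meet $\Sigma'$ only at their ends.

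Contract part of a segment to move the third end to a branch vertex other than $a_1,b_1$. By symmetry it is $a_2$. Extend the path ending at $b_1$ along the segment $b_1a_3$. Now $z,b_2,b_3$ and $a_1,a_2,a_3$ are the branch vertices of a subdivided $K_{3,3}$.

*Case 2: $z\notin\Sigma$.* Take three paths from $z$ to $\Sigma$, disjoint except at $z$ and meeting $\Sigma$ only at their ends. If two ends lie on a common segment, reroute that segment through $z$ and use Case 1.

Otherwise, the ends that are not branch vertices lie inside distinct segments, and these segments contain no other end. At most three edges of $K_{3,3}$ form a forest, so they can be assigned distinct endpoints. By contraction we can therefore move the three ends to distinct branch vertices.

Up to symmetry these are $a_1,a_2,a_3$ or $a_1,a_2,b_1$. In the first case $z$ replaces $b_1$. In the second, we finish as in Case 1. ∎

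### E. Proof of Proposition 3

We use induction on $|V|$. If $|V|\le2$, then $H^+$ is planar and Proposition 1 applies.

Having no rooted $K_{2,3}$ minor is preserved by deleting nodes. It is also preserved by contracting a connected set to one node, which is declared a worker if the set contained one.

*Case 1: $H$ is disconnected.* The cut condition makes $Y$ a direct sum over the components, and each summand satisfies the cut condition on its component. Use induction and Lemma 1(a).

*Case 2: $H$ is connected and has a cut node $z$.* Write $V=V_1\sqcup\{z\}\sqcup V_2$, with $V_1,V_2$ nonempty and no edges between them. If one of the two contains no worker, delete it. The cut condition survives, because in any cut the deleted part can be placed on the side of $z$.

Otherwise, let $G_1$ be the network on $V_1\cup\{z\}$. Let $Y^{(1)}$ be $Y$ with all rows and columns at $V_2$ reassigned to $z$. This instance is a contraction of the original and satisfies the cut condition. So $Y^{(1)}\in\mathcal X(G_1)$, and the same holds after subtracting its local block at $z$. Define $G_2$ and $Y^{(2)}$ symmetrically.

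Let $x_1,x_z,x_2$ be the inputs on the three parts. The modified $Y^{(1)}$ gives $z$ the vectors $Y[z,V_1]x_1$ and $Y[V_2,V_1]x_1$. It gives $V_1$ the outputs
$$Y[V_1,V_1]x_1+Y[V_1,z]x_z+Y[V_1,V_2]\tilde x_2,$$
where $z$ supplies $\tilde x_2$.

From the modified $Y^{(2)}$, node $z$ obtains $Y[z,V_2]x_2$ and $Y[V_1,V_2]x_2$. It applies a pseudoinverse to choose $\tilde x_2$ with $Y[V_1,V_2]\tilde x_2=Y[V_1,V_2]x_2$, and it chooses $\tilde x_1$ likewise. What $z$ obtains does not depend on $\tilde x_1$ or $\tilde x_2$, so this wiring has a unique solution. It produces all outputs of $Y$, and Lemma 1 gives $Y\in\mathcal X(G)$.

*Case 3: $H$ is 2-connected, and for some two nodes $u,v$, a component $Q$ of $H-\{u,v\}$ contains no worker.* Let $G_Q$ consist of the links with an end in $Q$. Let $\lambda$ and $\lambda'$ be its maximum flows from $u$ to $v$ and from $v$ to $u$. Form $G'$ by deleting $Q$ and adding $\lambda$ links $u\to v$ and $\lambda'$ links $v\to u$.

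Since $Q$ is adjacent to both $u$ and $v$, the new topology is obtained by contracting $Q$ into $u$. By the max-flow min-cut theorem, each cut of $G'$ extends to a cut of $G$ with the same value. So the cut condition holds on $G'$, and $Y\in\mathcal X(G')$ by induction.

Consider static codes on $G_Q$ with a $\lambda\times\lambda$ block from $u$ to $v$ and a $\lambda'\times\lambda'$ block from $v$ to $u$. Routing makes either block invertible, so by irreducibility some code makes both invertible. The nodes $u$ and $v$ subtract their own contributions and invert these blocks, which reproduces the added links. Hence $E_{G'}\in\mathcal X(G)$, and Lemma 1(c) gives $Y\in\mathcal X(G)$.

*Case 4: None of the above.* Then $H^+$ is 3-connected. Deleting the apex and one node leaves a connected graph, since $H$ is 2-connected. After deleting two nodes of $H$, every remaining component of $H$ contains a worker and is therefore joined to the apex.

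By Lemma 4, $H^+$ is planar or equals $K_5$. Proposition 1 or Proposition 2 completes the proof. ∎
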